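# Sharp Long-Run Regret for Item-Item Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender that never shows a user the same item twice must keep trying new items, so its regret eventually grows linearly. For $N$ users and an item space of doubling dimension $d$, Bresler, Shah and Voloch placed the slope of this growth between orders $1/N$ and $N^{-1/(d+5)}$. We show that the optimal slope is $d\ln N/(\Phi(\nu)N)$, up to a factor that tends to one exponentially fast in $d$. Here $\nu$ is the fraction of liked items and $\Phi$ is explicit. If the recommender may decline any fixed positive fraction of requests, the optimal slope drops to order $\ln\ln N/N$, and we find its leading constant when $2^d$ is an integer. Both lower bounds hold at every horizon, even for algorithms that know the item distribution.

## 1 Introduction

Item-item collaborative filtering offers a user items that resemble those she has liked. Resemblance has to be learned from ratings, and each new item is disliked a few times before the system knows whom it suits. Since items are used up, this cost recurs forever.

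Bresler, Shah and Voloch [1] introduced a model for this process and showed that the recurring cost decreases with the number of users. Their upper and lower bounds differ by a power of $N$, and they asked for a matching lower bound on regret. This paper determines how far their two bounds on the recurring cost can be improved.

### 1.1 Model

We use the model of [1]. There are $N$ users and infinitely many items. The *type* of an item is the set $X\subseteq[N]$ of users who like it. Types are independent draws from an unknown measure $\mu$. At each step a uniformly random user makes a request. The algorithm, which may be randomized, gives her an item she has not received before and observes whether she likes it.

We also allow the algorithm to *decline* a request, with no feedback and no penalty. It is *$\delta$-selective* if it declines at most $\delta t$ of the first $t$ requests, for every $t$. The model of [1] is the case $\delta=0$.

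### 1.2 Performance measure

The regret $\mathcal R(T)$ is the number of dislikes in the first $NT$ steps, divided by $N$. Section 2 recalls the class $\mathcal M=\mathcal M(N,d,\nu)$ studied in [1], in which the doubling dimension is at most $d$ and about a fraction $\nu$ of ratings are likes. The *optimal slope* is

$$\sigma_\delta=\inf_{\delta\text{-selective algorithms}}\ \sup_{\mu\in\mathcal M}\ \limsup_{T\to\infty}\frac{\mathbb E\,\mathcal R(T)}{T}.$$

### 1.3 Main results

We describe two regimes. Precise statements are in Section 5.

#### 1.3.1 Serving every request

The results of [1] give $(1-2\nu)/N\le\sigma_0\le O_{d,\nu}(N^{-1/(d+5)})$.

**Our results:** Theorem 5.1 shows that, for a universal constant $C$ and large $N$,

$$\Big(1-\frac{C}{(\nu2^d)^{1/3}}\Big)\frac{d\ln N}{\Phi(\nu)N}\ \le\ \sigma_0\ \le\ \frac{d\ln(2N)}{\Phi(\nu)N},$$

where

$$\Phi(\nu)=\int_0^\nu\frac{(\nu-\theta)\ln(1/\theta)}{(1-\theta)^3}\,d\theta=\frac{\nu^2\ln(1/\nu)}{2(1-\nu)}+\frac{1+\nu}{2}\ln\frac1{1-\nu}-\frac\nu2 .$$

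For small $\nu$ we have $\Phi(\nu)\sim\frac12\nu^2\ln(1/\nu)$.

#### 1.3.2 Serving almost every request

Regret is an average over users, so it is natural to ask how much of it is caused by a few hard requests.

**Our results:** Nearly all of it can be. Theorem 5.2 shows that for every fixed $\delta\in(0,1)$, however small, and every integer $2^d\ge2/\nu$,

$$\sigma_\delta=(1+o(1))\,\frac{(1-\delta)\ln\ln N}{\nu N\ln\frac d{d-1}}.$$

**Remark 1.1.** The lower bound of [1] holds for every $\mu\in\mathcal M$, while ours are worst-case bounds. This is necessary: by Lemmas 3.1 and 4.1, item spaces with a bounded number of types admit slope $O(1/N)$.

### 1.4 Related Work

The closest work after [1] is by Bresler and Karzand [2]. For $q$ item types with independent fair ratings, and $q$ not too small, they place the eventual slope between $c\log q/N$ and $C\log(Nq)/N$. Karzand and Bresler [3] add user types. Such item spaces have doubling dimension about $\log_2q$, so these lower bounds give only order $d/N$ in terms of dimension. They do not identify leading constants. Ariu et al. [4] study the cost of the no-repetition constraint in other models.

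Choosing the order in which users see one item is a form of self-directed learning [5, 6]. Feedback is one-sided, as in apple tasting [7], and the two features are combined in [8]. Diakonikolas et al. [9] learn halfspaces on $n$ random points of the sphere with $O(d\log\log n)$ mistakes. Their idea, that a mistake on a confident prediction is very informative, also underlies our second algorithm. A similar doubly logarithmic rate occurs in posted pricing [10]. For halfspaces, [9] also labels 99% of any data set with a number of mistakes independent of $n$. Theorem 5.2 shows that bounded doubling dimension gives no such guarantee.

Our first algorithm measures information per dislike, in the spirit of capacity per unit cost [11]. The matching lower bound uses a layered form of soft covering [12], with doubly exponential concentration as in [13]. We prove the form we need.

## 2 Structure in Data

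### 2.1 Item Types and Doubling Dimension

Let $\gamma(x,y)=|x\triangle y|/N$, and let $\mathcal B(x,r)$ be the closed ball in this metric. For $\nu\in(0,1/4)$, the class $\mathcal M(N,d,\nu)$ consists of the measures satisfying the two assumptions of [1].

- **(A1)** $\mu(\mathcal B(x,2r))\le2^d\mu(\mathcal B(x,r))$ for all $r>0$ and all $x$ in the support.
- **(A2)** Every user has $\mathbb P(u\in X)\in[\nu,2\nu]$, and every $x$ in the support has $|x|/N\in[\nu,2\nu]$.

Iterating A1 gives $\mu(\mathcal B(x,r))\ge(r/2)^d$ for $0<r\le1$. Letting $r\uparrow1/N$ bounds the number of types, and hence the entropy in nats:

$$H(\mu)\le d\ln(2N).\tag{1}$$

By the usual packing argument, the support is covered by at most $(4/\varepsilon)^d$ balls of radius $\varepsilon\le 1$.

### 2.2 Need for Dimension

Our lower bounds assume $d\ge\log_2(1/\nu)+O(1)$. Up to a constant factor, the assumptions force this.

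**Proposition 2.1.** *If $\mathcal M(N,d,\nu)$ is nonempty, then $d\ge\frac13\log_2\frac1{4\nu}$.*

*Proof.* Fix $x$ in the support. The support has diameter at most $4\nu$, so $\mu(\mathcal B(x,\nu/2))\ge2^{-3d}$. Every type in this ball contains at least half of $x$. Some user in $x$ therefore likes half of the ball's mass, and A2 gives $2^{-3d}\le4\nu$. ∎

## 3 Recommendation algorithm

We reduce the problem to one about a single item. A *rule* is a possibly randomized decision tree that shows one item to distinct users and then stops. Write $Q$ for the set of users it queries and $D$ for the number of dislikes.

A *plan* for $\mu$ is a finite list of rules $\pi_j$ with rates $\rho_j\ge0$, such that every user has

$$\mathrm{load}(u)=\sum_j\rho_j\,\mathbb P_{\pi_j}(u\in Q)\le1.$$

Its *coverage* is the average load, and its *cost* is $\sum_j\rho_j\mathbb E_{\pi_j}D$. The following algorithm runs a plan online.

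> **Pipeline**$(\varepsilon,M,B)$
> 1. Show $M$ items to all users, giving new items to users who have finished. From a fixed finite $\varepsilon$-net of $\mathcal M$ in $\ell_1$, choose the measure $\hat\mu$ closest to the empirical distribution of the $M$ types. Take a plan for $\hat\mu$.
> 2. Divide the remaining time into epochs of $NB$ steps. At the start of each epoch, start $\lfloor\rho_jB\rfloor$ new items under rule $\pi_j$, for every $j$.
> 3. In each epoch, every running item asks for one user, the next one named by its rule. An arriving user receives an item that is asking for her, if there is one. Items still asking when the epoch ends are dropped.
> 4. All other requests are *spare*. From the second epoch on, decline up to $\delta NB$ spare requests per epoch. Answer the rest with new items.

**Lemma 3.1 (Reduction).**

*(a) If every $\mu\in\mathcal M$ has a plan with coverage at least $1-\delta$ and cost at most $c$, then $\sigma_\delta\le c/N$. The same holds for any subclass of $\mathcal M$.*

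*(b) Fix $\mu$ and $V\subseteq[N]$. Suppose every deterministic rule satisfies $\mathbb ED\ge\beta\,\mathbb E|Q\cap V|$. Then for every algorithm and every $T$, the quantity $N\,\mathbb E\mathcal R(T)$ is at least $\beta$ times the expected number of recommendations made to $V$ in the first $NT$ steps.*

## 4 Probing a single item

Both of our rules are restricted to a set $S$ of users. Posterior probabilities are computed under $\mu$, given the item's ratings so far.

> **Threshold**$(S,\theta)$
> While some unqueried user in $S$ likes the item with posterior probability at least $\theta$, query the user for whom this probability is largest, breaking ties by index.

**Lemma 4.1.** *Every $\mu$ satisfying A2 has a plan made of Threshold rules with coverage $1$ and cost at most $H(\mu)/\Phi(\nu)$.*

The second rule has a parameter $\eta>0$. The *surprise* of a user is $\ln(1/p)$, where $p$ is her posterior probability of disliking the item. Let $\kappa_j=\eta(1+\eta)^j$, and let $J$ be least with $\kappa_J\ge\ln N$. For $1\le j\le J$, *class $j$* consists of the unqueried users of $S$ with surprise in $[\kappa_{j-1},\kappa_j)$. Put

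$$d'=(1+\eta)d,\qquad n^*=\Big\lceil(1+\eta)\ln\ln N\Big/\ln\tfrac{d'}{d'-1}\Big\rceil .$$

> **Cautious**$(S,\eta)$. Repeat:
> 1. If some unqueried user in $S$ has surprise at least $\kappa_J$, query her.
> 2. Otherwise, if some class has at least $\eta N/J$ members, query a uniformly random member of the first such class. Stop if this is the $n^*$-th dislike received in line 2.
> 3. If neither line applies, stop.

**Lemma 4.2.** *Fix $d>1$ and $\eta>0$. For large $N$, every $\mu$ satisfying A1 and every $S$, the rule Cautious has $\mathbb ED\le n^*+1$ and $\mathbb E|(X\cap S)\setminus Q|\le3\eta N$.*

## 5 Main Results

### 5.1 Bounds on the slope

**Theorem 5.1 (Serving every request).** *There is a universal constant $C$ for which the following hold.*

*(i) For all $N,d,\nu$, we have $\sigma_0\le d\ln(2N)/(\Phi(\nu)N)$.*

*(ii) Fix $d,\nu$ with $\nu2^d>C^3$. For every large $N$ there is $\mu\in\mathcal M$ such that every algorithm that never declines, even one that knows $\mu$, satisfies*

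$$\mathbb E\mathcal R(T)\ge\Big(1-\frac C{(\nu2^d)^{1/3}}\Big)\frac{d\ln N}{\Phi(\nu)N}\,T\qquad\text{for all integers }T\ge1.$$

**Theorem 5.2 (Serving almost every request).** *Fix $\delta\in(0,1)$, $\nu\in(0,1/4)$ and $d>1$. Let*

$$\sigma^*=\frac{(1-\delta)\ln\ln N}{\nu N\ln\frac d{d-1}}.$$

*(i) As $N\to\infty$, we have $\sigma_\delta\le(1+o(1))\sigma^*$.*

*(ii) Suppose $2^d$ is an integer and $2^d\ge2/\nu$. For every large $N$ there is $\mu\in\mathcal M$ such that every $\delta$-selective algorithm, even one that knows $\mu$, satisfies $\mathbb E\mathcal R(T)\ge(1-o(1))\sigma^*T$ for all integers $T\ge1$. The $o(1)$ term depends on neither $T$ nor the algorithm.*

For other $d$, part (ii) can be applied with $\log_2\lfloor2^d\rfloor$ in place of $d$.

### 5.2 Comparison of the two regimes

We explain the lower bounds informally. In the first hard instance, about $\ln^5N$ users have tastes that depend on the whole description of an item. They are too few to affect the doubling dimension. To keep them supplied, an algorithm must learn order $d\ln N$ nats per item, and each dislike buys a bounded number of nats. Their tastes are built in layers so that all thresholds $\theta$ are about equally costly, which produces $\Phi$.

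A selective algorithm can ignore these users. It must still cope with items that lose small groups of fans at every scale. Locating an item to accuracy $e^{-s}$ takes $ds$ nats. A dislike at the finer scale $e^{-s'}$ supplies $s'$ further nats, and this locates the item at that scale when $ds+s'=ds'$. Each dislike thus multiplies $s$ by $d/(d-1)$, and $s$ has to reach order $\ln N$.

## 6 Discussion

The polynomial slope in [1] can be improved to $\ln N/N$ and no further. Declining a few requests improves it to $\ln\ln N/N$ and no further.

For a fixed $d$, Theorem 5.1 leaves a factor $1-C(\nu2^d)^{-1/3}$ undetermined. Our upper bounds concern only the eventual slope: we have not optimized the initial learning period or the running time. Our rules also use the full posterior, and it would be interesting to know whether pairwise item similarities suffice.

## A Correctness of the Reduction

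*Proof of Lemma 3.1(a).* Every rule is a mixture of the finitely many deterministic rules. We may therefore assume that plans use only deterministic rules that make at least one query. The total rate is then at most the sum of the loads, hence at most $N$. Pipeline is $\delta$-selective because it declines nothing in its first epoch.

Choose $M$ so that $\mathbb E\|\hat\mu-\mu\|_1\le2\varepsilon$ for every $\mu$ in the class. Line 1 takes finite expected time and does not affect the slope. Condition on $\hat\mu$, put $e=B\|\hat\mu-\mu\|_1+\sqrt B$, and consider an epoch after the first $2N$.

Let $Z_u$ count the items that would ask for $u$ in this epoch if no item were ever dropped. Each of the last $N$ epochs started the same numbers of items. Hence $Z_u$ is a sum of $O_N(B)$ independent indicators, and

$$\mathbb E|Z_u-B\,\mathrm{load}(u)|=O_N(e),$$

where the load is computed under $\hat\mu$. The number of arrivals of $u$ differs from $B$ by at most $\sqrt B$ in expectation.

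Since loads are at most one, $O_N(e)$ items are dropped per epoch in expectation. Each loses at most $N$ queries, all within $N$ epochs. By the coverage assumption, the expected number of spare requests that are not declined is therefore $O_N(e)$. The planned queries cause at most $cB+O_N(e)$ dislikes in expectation. So the slope is at most $c/N+O_N(\varepsilon+B^{-1/2})$. Let $\varepsilon\to0$ and $B\to\infty$. ∎

*Proof of Lemma 3.1(b).* Number the items in order of first use and fix $i$. Condition on the arrivals, on the algorithm's randomness, and on the types of all items other than $i$. The recommendations of item $i$ in the first $NT$ steps then follow a deterministic rule, possibly empty, and its type still has law $\mu$. Apply the hypothesis, take expectations, and sum over $i\le NT$. ∎

## B Guarantees for the Rules

Let $h$ be the binary entropy in nats, and let $\psi(\theta)=h(\theta)/(1-\theta)$. Then $\psi(0)=0$ and $\psi'(\theta)=\ln(1/\theta)/(1-\theta)^2$. With $f(\theta)=(\nu-\theta)/(1-\theta)$, we have

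$$\Phi(\nu)=\int_0^\nu f(\theta)\psi'(\theta)\,d\theta .$$

### B.1 Guarantees for Threshold

*Proof of Lemma 4.1.* Fix a nonempty $S$, and let $c(\theta)$ be the expected number of dislikes of Threshold$(S,\theta)$. We show that

- (A) each $u\in S$ is queried with probability at least $f(\theta)$, and
- (B) some $\theta\in(0,\nu)$ has $c(\theta)\le f(\theta)H(\mu)/\Phi(\nu)$.

*Proof of (A).* If $u$ is not queried, her final posterior probability of liking the item is below $\theta$. Thus $\nu\le\mathbb P(u\in Q)+\theta\,\mathbb P(u\notin Q)$, which rearranges to (A).

*Proof of (B).* Run the rule with $\theta=0$, and let $p_t$ be the posterior probability that the $t$-th user likes the item. The rule with threshold $\theta$ makes an initial segment of these queries, so

$$c(\theta)\le\sum_t\mathbb E\big[(1-p_t)\mathbf 1\{p_t\ge\theta\}\big].$$

Integrating and using the chain rule for entropy,

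$$\int_0^1c(\theta)\psi'(\theta)\,d\theta\le\sum_t\mathbb E\,h(p_t)\le H(\mu).$$

Comparing with the formula for $\Phi$ gives (B).

Now build a plan in phases. In each phase, let $S$ be the set of users with load below one. Add the rule given by (B), raising its rate until another user reaches load one. After at most $N$ phases all loads equal one. Some user belongs to $S$ in every phase, so (A) gives $\sum_j\rho_jf(\theta_j)\le1$. By (B), the cost is at most $H(\mu)/\Phi(\nu)$. ∎

### B.2 Guarantees for Cautious

*Proof of Lemma 4.2.* Each query in line 1 is disliked with probability at most $1/N$. Hence $\mathbb ED\le n^*+1$.

If the rule stops in line 3, at most $\eta N$ unqueried users of $S$ lie in classes. Each of the others likes the item with posterior probability below $\eta$. So it suffices to show that the rule stops in line 2 with probability $o(1)$. Note that $J=\Theta(\ln\ln N)$ and $n^*=O(J)$.

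Fix $j$, and call a query *counted* if it is made in line 2 from a class of index at most $j$. Put $A_0=2\ln J+d\ln(4J^4)$. We show that

- (A) with probability $1-O(J^{-2})$, the surprises of the counted dislikes sum to at most $d\kappa_j+A_0$, and
- (B) if this bound holds for every $j$, then line 2 receives fewer than $n^*$ dislikes.

A union bound over $j$ then completes the proof.

*Proof of (A).* Let $\varepsilon=e^{-\kappa_j}J^{-4}$. Take an $\varepsilon$-cover $\mathcal C$ of the support with $|\mathcal C|\le(4/\varepsilon)^d$, and let $y(X)\in\mathcal C$ be nearest to $X$.

Each counted query is disliked with conditional probability at least $e^{-\kappa_j}$. The expected number of counted queries is therefore at most $n^*e^{\kappa_j}$. Given $X$ and the past, a counted query falls in $X\triangle y(X)$ with probability at most $\varepsilon J/\eta$. Hence all counted answers agree with $y(X)$, except with probability $n^*e^{\kappa_j}\varepsilon J/\eta=O(J^{-2})$.

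For a fixed $y\in\mathcal C$, define

$$Z(y)=\prod_{\text{counted queries}}\frac{\mathbf 1\{\text{the answer agrees with }y\}}{\mathbb P(\text{the answer agrees with }y\mid\text{the past and the queried user})},$$

with $0/0=0$. Each factor has conditional mean at most one, so $\mathbb EZ(y)\le1$. By Markov's inequality, $\sum_yZ(y)\le J^2|\mathcal C|$ except with probability $J^{-2}$.

When both events hold, the surprises of the counted dislikes sum to at most

$$\ln Z(y(X))\le\ln(J^2|\mathcal C|)\le d\kappa_j+A_0 .$$

*Proof of (B).* Sort the surprises of the dislikes in line 2 as $s_1\le s_2\le\cdots$, and let $\Sigma_i=s_1+\dots+s_i-A_0$. If $s_i$ lies in class $j$, then

$$\Sigma_i\le d\kappa_j\le d's_i=d'(\Sigma_i-\Sigma_{i-1}).$$

Thus $\Sigma_i\ge\frac{d'}{d'-1}\Sigma_{i-1}$. Since $s_i\ge\eta$, we have $\Sigma_i\ge1$ once $i\ge(A_0+1)/\eta$. Also $\Sigma_i\le d\kappa_J\le d'\ln N$ for all $i$. The number of dislikes is therefore at most

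$$O(\ln J)+\frac{\ln(d'\ln N)}{\ln\frac{d'}{d'-1}},$$

which is less than $n^*$ for large $N$. ∎

## C Hard Item Spaces

Fix an integer $b\ge2/\nu$. Fix integers $K\ge2$ and $G$ such that $\bar\nu=K/G$ satisfies $\nu<\bar\nu<\min(3\nu/2,1/4)$. We may take $\bar\nu$ arbitrarily close to $\nu$. Asymptotic notation refers to $N\to\infty$ with these parameters fixed. Put

$$\ell=\lceil\ln N\rceil,\qquad L=\lfloor\log_2(N/\ell^9)\rfloor,\qquad w_k=k2^k\ell^7 .$$

Under A2, every rule that makes a query has $\mathbb ED\ge1/2$, because of its first query.

### C.1 A doubling scaffold

Set aside a set of at most $\ell^5$ users. Divide the others as evenly as possible into $G$ *communities*, indexed by $\mathbb Z_G$. Within each community choose disjoint *groups* $U_{k,s}$ of size $w_k$, for $k\in[L]$ and $s\in\mathbb Z_b$. The groups contain $O(N/\ell)$ users in total.

An item has a uniformly random *label* $\xi$, consisting of a *genre* $\xi_0\in\mathbb Z_G$ and *digits* $\xi_1,\dots,\xi_L\in\mathbb Z_b$. Let $F(\xi)$ be the union of the communities $\xi_0+1,\dots,\xi_0+K$ and of the groups $U_{k,\xi_k}$ in all communities.

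Each community member lies in $F(\xi)$ with probability between $\bar\nu$ and $\bar\nu+1/b\le2\nu$. For labels of the same genre, $|F(\xi)\triangle F(\xi')|$ equals

$$W(\xi,\xi')=2(G-K)\sum_kw_k\mathbf 1\{\xi_k\ne\xi_k'\}.$$

**Lemma C.1.** *Suppose sets $X(\xi)$ satisfy the following, uniformly in the labels:*

*(i) $|X(\xi)\triangle F(\xi)|=o(N)$;*

*(ii) $|X(\xi)\triangle X(\xi')|=(1+o(1/\ell))W(\xi,\xi')$ whenever the genres agree.*

*Then $|X(\xi)|=(\bar\nu+o(1))N$, and for large $N$ the law of $X(\xi)$ satisfies A1 with $2^d=b$.*

*Proof.* The first claim follows from (i). Also by (i), labels whose genres are at cyclic distance $t$ have types at distance $\frac2G\min(t,K)+o(1)$. Fix a center $\xi$ and a radius $r$.

Suppose $r<1/(2G)$. The balls of radii $r$ and $2r$ both lie in the genre of $\xi$. Describe a label in this genre by its differences $e_k=\xi_k'-\xi_k$, and consider the map

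$$(e_1,\dots,e_L)\mapsto(e_2,\dots,e_L,0).$$

It is at most $b$-to-one. Since $w_{k-1}/w_k\le\frac12(1-1/L)$ and $L=\Theta(\ell)$, condition (ii) shows that it at least halves the distance to the center. It therefore maps the larger ball into the smaller one, and the ratio of their masses is at most $b$.

Suppose $r\ge1/(2G)$, and let $j=\lfloor rG/2-1/4\rfloor$. The smaller ball contains all genres within cyclic distance $j$, and $2r<(4j+5)/G$. If $2j+3\le K$, the larger ball meets at most $4j+5$ genres, so the ratio is at most $5\le b$. Otherwise $2j+1\ge K/2$, and the smaller ball has mass at least $\bar\nu/2\ge1/b$. ∎

### C.2 A small set of demanding users

**Lemma C.2.** *Suppose $z=\nu b$ exceeds a sufficiently large universal constant. Put*

$$I=\lceil z^{1/3}\rceil,\qquad\lambda=\Big(1-\frac3I\Big)\frac{L\ln b}{\Phi(\bar\nu)}.$$

*For large $N$ there are $\mu\in\mathcal M(N,\log_2b,\nu)$ and a nonempty $V\subseteq[N]$ such that every deterministic rule has*

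$$\mathbb ED\ge(1-o(1))\frac\lambda{|V|}\,\mathbb E|Q\cap V|.$$

*Proof.* **Parameters.** Let $f_i=i\bar\nu/I$ for $0\le i\le I$. Define $q_i$ for $1\le i\le I$, and $\theta_i$ for $1\le i\le I+1$, by

$$1-q_i=\frac{1-f_i}{1-f_{i-1}},\qquad1-\theta_i=\prod_{j\ge i}(1-q_j).$$

Then $\theta_1=\bar\nu$, $\theta_{I+1}=0$, and $f_{i-1}=(\bar\nu-\theta_i)/(1-\theta_i)$. Put

$$\Delta_i=\psi(\theta_i)-\psi(\theta_{i+1}),\qquad n_i=\lceil\lambda f_i\rceil,\qquad\alpha=\frac{L\ln b}{8I^2}.$$

The numbers $\lambda$, $\alpha$ and $n_1\le\dots\le n_I$ are all $\Theta(\ell)$.

The function $\psi'$ decreases on $(0,1/4]$. Chebyshev's integral inequality therefore gives

$$\Phi(\bar\nu)\ge\int_0^{\bar\nu}(\bar\nu-\theta)\psi'(\theta)\,d\theta\ge\tfrac12\bar\nu\psi(\bar\nu).$$

The sum $\sum_if_{i-1}\Delta_i$ is a lower Stieltjes sum for $\Phi(\bar\nu)$, so

$$\sum_if_i\Delta_i\le\Phi(\bar\nu)+\bar\nu\psi(\bar\nu)/I\le(1+2/I)\Phi(\bar\nu).$$

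It follows that $\sum_i(n_i\Delta_i+4\alpha)\le(1-\frac1{2I})L\ln b+O(1)$. We can thus partition the digits into $I$ *blocks* whose sizes $L_i$ satisfy

$$L_i\ln b\ge n_i\Delta_i+4\alpha.\tag{2}$$

Next, $\Phi(\bar\nu)\ge\frac12\nu^2\ln(1/\nu)$ and $\ln b\le(1+\ln z)\ln(1/\nu)$. Hence $n_I/L+1\le(4+3\ln z)/\nu$. For large $z$ we have $56I^2(4+3\ln z)\le z$, and so

$$7(n_I+L)\frac{\ln b}b\le\alpha.\tag{3}$$

**Construction.** Let $V$ be the set of users set aside, with $|V|=m=\ell^5$. For each $i$ and each value of the digits in block $i$, draw an independent set $Y_i\subseteq V$ that contains each user independently with probability $q_i$. Set

$$X(\xi)=F(\xi)\cup Y_1(\xi)\cup\dots\cup Y_I(\xi).$$

Lemma C.1 applies because $m\le w_1/\ell^2$.

A *box* is a product of subsets of $\mathbb Z_b$, one for each digit under consideration. For disjoint $A,B\subseteq V$, say that $Y_j$ *fits* $(A,B,a')$ if $Y_j\cap B=\emptyset$ and $|A\setminus Y_j|=a'$. For a freshly drawn set, with $a=|A|$ and $\beta=|B|$, this has probability

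$$P_j(a,a',\beta)=\binom a{a'}q_j^{a-a'}(1-q_j)^{a'+\beta}.$$

With probability $1-o(1)$, the sets have the following properties.

- (P1) For all $\xi$ and $i$, $|Y_1\cup\dots\cup Y_i|\le f_im+m^{3/4}$.
- (P2) Each user of $V$ lies in $Y_i$ for a fraction $q_i+o(1)$ of the values of block $i$.
- (P3) For every $j$, every $(A,B,a')$ and every box $\Gamma_j$ in block $j$ with $|\Gamma_j|P_j\ge e^{2\alpha}$, the set $Y_j$ fits for at least a fraction $(1-e^{-\alpha/2})P_j$ of the values in $\Gamma_j$.

Each follows from Appendix E and a union bound. For (P1), there are $e^{O(\ell)}$ events, each failing with probability at most $e^{-2\sqrt m}$. For (P2), each block has $N^{\Omega(1)}$ values. For (P3), there are at most $I2^{bL}3^m(m+1)=e^{O(\ell^5)}$ events, each failing with probability at most $\exp(-e^\alpha/2)$.

Fix sets with these properties. The blocks are independent, so by (P2) each user of $V$ likes an item with probability $\bar\nu+o(1)$. Thus A2 holds.

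**Claim.** *Fix $i$ and a deterministic rule. Put $n=n_i$ and $t=\lceil(n+n^{3/4})/(1-\theta_i)\rceil$. With probability $1-o(1/\ell)$, either $D\ge n$, or the rule queries fewer than $t$ users of $V\setminus(Y_1\cup\dots\cup Y_{i-1})$.*

To prove the claim, condition on the genre and on the blocks before $i$. This fixes the answers to all queries except those of two kinds:

- a *digit test* asks whether $\xi_k=s$, for a digit in a block $j\ge i$;
- a *special test* asks whether $u\in Y_i\cup\dots\cup Y_I$, for a user $u\in V\setminus(Y_1\cup\dots\cup Y_{i-1})$.

Every "no" is a dislike. Omit digit tests whose answers follow from earlier digit tests. Stop the rule at its $n$-th "no" or its $t$-th special test, whichever comes first. Then append special tests of new users until there are exactly $t$, which is possible by (P1). It suffices to show that, with probability $1-o(1/\ell)$, the modified tree receives at least $n$ negative answers to special tests.

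A leaf of this tree determines a box $\Gamma=\Gamma_i\times\dots\times\Gamma_I$ of digits consistent with the digit tests. It also determines the sets $A$ and $B$ of users whose special tests were positive and negative. Let

$$A_j=A\setminus(Y_i\cup\dots\cup Y_{j-1}),\qquad a_j=|A_j|.$$

Call $(a_i,\dots,a_{I+1})$ the *profile*. Necessarily $a_i=|A|$ and $a_{I+1}=0$. A given leaf and profile occur exactly when the digits lie in $\Gamma$ and each $Y_j$, for $j\ge i$, fits $(A_j,B,a_{j+1})$.

Compare this with an *ideal experiment*, in which $Y_i,\dots,Y_I$ are drawn afresh, independently of the digits. There the leaf and profile have probability

$$\mathbb P(\Gamma)\prod_{j\ge i}P_j(a_j,a_{j+1},|B|).$$

Call the pair *typical* if $\mathbb P(\Gamma)\ge e^{-\alpha}$ and

$$\big||B|-(1-\theta_i)t\big|\le n^{2/3},\qquad\Big|a_j-\frac{(1-\theta_i)t\,\theta_j}{1-\theta_j}\Big|\le n^{2/3}\quad(i\le j\le I).$$

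Typical pairs have $|B|\ge n$. The claim therefore follows from two facts:

- (A) in the ideal experiment, the pair is typical with probability $1-o(1/\ell)$;
- (B) the true probability of each typical pair is at least $1-Ie^{-\alpha/2}$ times its ideal probability.

*Proof of (A).* In the ideal experiment, each special test meets a user whose memberships are independent of the past. So $|B|$ and each $a_j$ are binomial with $t$ trials, and their means are the centers displayed above. Their conditions fail with probability $\exp(-\Omega(\ell^{1/3}))$.

There are at most $n+L$ digit tests. Call one *early* if its digit has so far received fewer than $b/2$ negative answers. An early test is positive with conditional probability at most $2/b$. By comparison with a binomial variable, at most $3(n+L)/b$ early tests are positive, except with probability $e^{-\Omega(\ell)}$. Also, at most $2n/b$ digits receive $b/2$ or more negative answers.

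Each digit of these two kinds contributes a factor at least $1/b$ to $\mathbb P(\Gamma)$. Any other digit has some number $v<b/2$ of negative answers and no positive one, and contributes $1-v/b\ge e^{-2v/b}$. By (3),

$$-\ln\mathbb P(\Gamma)\le5(n+L)\frac{\ln b}b+\frac{2n}b\le\alpha .$$

*Proof of (B).* Put $\tau=1-q_j/\theta_j=(1-q_j)\theta_{j+1}/\theta_j$. With $0^0=1$, we have the identity

$$P_j(a,a',\beta)=\frac{\theta_j^a(1-\theta_j)^\beta}{\theta_{j+1}^{a'}(1-\theta_{j+1})^\beta}\cdot\binom a{a'}\tau^{a'}(1-\tau)^{a-a'}.$$

For a typical pair, $|B|=n+o(\ell)$ and $a_j=n\theta_j/(1-\theta_j)+o(\ell)$. The first factor is therefore $\exp(-n\Delta_j+o(\ell))$. Moreover $a_{j+1}=\tau a_j+o(\ell)$, so the binomial probability is $e^{-o(\ell)}$ by Stirling's formula. When $j=I$ it equals one.

Since $n\le n_j$ for $j\ge i$, inequality (2) gives

$$|\Gamma_j|P_j\ge e^{-\alpha}b^{L_j}\cdot e^{-n_j\Delta_j-\alpha}\ge e^{2\alpha}.$$

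Given that the digits lie in $\Gamma$, the blocks are independent and uniform on the $\Gamma_j$. Expose them in the order $j=i,\dots,I$. The set $A_j$ is known before block $j$ is exposed, so (P3) applies to $(A_j,B,a_{j+1})$ at each stage. Multiplying the resulting bounds proves (B), and hence the claim.

**Conclusion.** Suppose the event in the claim holds for every $i$, and set $n_0=0$. If $n_{i-1}\le D<n_i$, then (P1) gives

$$|Q\cap V|\le f_{i-1}m+m^{3/4}+O(\ell)\le mD/\lambda+o(m/\ell).$$

If $D\ge n_I$, then (P1) gives

$$|Q\cap V|\le D+f_Im+m^{3/4}\le D+mD/\lambda+o(m/\ell).$$

The exceptional events add $o(m/\ell)$ to the expectation. Since $\lambda=\Theta(\ell)$ and every nonempty rule has $\mathbb ED\ge1/2$, we obtain $\mathbb E|Q\cap V|\le(1+o(1))(m/\lambda)\,\mathbb ED$. ∎

### C.3 Objectors at every scale

**Lemma C.3.** *Let $d=\log_2b$. For large $N$ there is $\mu\in\mathcal M(N,d,\nu)$ such that every deterministic rule has*

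$$\mathbb ED\ge(1-o(1))\frac{\ln\ln N}{\bar\nu N\ln\frac d{d-1}}\,\mathbb E|Q|.$$

*Proof.* **Construction.** Set no users aside. Put $p_k=2^k\ell^5/N$ and $L'=L-\lceil2\log_2\ell\rceil$. Then

$$\ell^{-4}/2\le p_L\le\ell^{-4},\qquad p_{L'}\ge\ell^{-6}/4 .$$

For each $k\le L'$ and each suffix $(\xi_k,\dots,\xi_L)$, draw an independent set $E_k\subseteq[N]$ of *objectors* that contains each user independently with probability $p_k$. Set

$$E(\xi)=\bigcup_{k\le L'}E_k(\xi),\qquad X(\xi)=F(\xi)\setminus E(\xi).$$

With probability $1-o(1)$, the following hold.

- (P1) Every $E_k(\xi)$ has size at most $2^{k+1}\ell^5$.
- (P2) Every $E(\xi)$ contains at most a fraction $\ell^{-2}$ of each group.
- (P3) For each $k$, each user lies in $E_k$ for at most a fraction $\ell^{-2}$ of the suffixes.
- (P4) Every set $A$ of $a$ users, with $1\le a\le\sqrt N$, satisfies $\mathbb P_\xi(A\subseteq X(\xi))\le(4\ell^8)^da^{1-d}$.

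The first three follow from Appendix E and union bounds over $e^{O(\ell)}$ events, each failing with probability $e^{-\Omega(\ell^2)}$. Here we use that $\sum_kp_k\le2\ell^{-4}$, that groups have at least $\ell^7$ members, and that each $k\le L'$ has at least $\ell^6$ suffixes.

*Proof of (P4).* The bound is trivial for $a<4\ell^8$. For larger $a$, choose $k\le L'$ with $\ell^2\le p_ka<2\ell^2$. Each set $E_k$ misses a given $A$ with probability at most $e^{-\ell^2}$, independently over suffixes.

The probability that some $A$ of size $a$ is missed for at least $a$ suffixes is thus at most $(Nb^Le^{-\ell^2})^a$. The sum of these bounds over $a$ is $o(1)$. Outside this event, fewer than $a$ suffixes allow $A\subseteq X(\xi)$. The total number of suffixes is

$$b^{L-k+1}\ge(p_L/p_k)^d\ge\big(a/(4\ell^6)\big)^d,$$

and (P4) follows.

Fix sets with these properties. Condition (i) of Lemma C.1 follows from (P1). For condition (ii), take distinct labels of the same genre, and let $k$ be the largest index at which their digits differ. Their sets $E_j$ agree for $j>k$, so (P1) gives

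$$|E(\xi)\triangle E(\xi')|\le8\cdot2^k\ell^5\le8W(\xi,\xi')/\ell^2 .$$

Outside $E(\xi)\triangle E(\xi')$, the set $X(\xi)\triangle X(\xi')$ coincides with $(F(\xi)\triangle F(\xi'))\setminus E(\xi)$. Since $F(\xi)\triangle F(\xi')$ is a union of groups, (P2) gives (ii). By (P3), each user likes an item with probability between $\bar\nu-o(1)$ and $2\nu$. Hence $\mu\in\mathcal M(N,d,\nu)$.

**Runs of likes.** Put $\Lambda=\ell^2(4\ell^8)^d$, and define

$$a_j=\big\lceil(\Lambda a_1\cdots a_{j-1})^{1/(d-1)}\big\rceil,\qquad s_j=\ln(\Lambda a_1\cdots a_j)+(d-1)\ln2 .$$

Then $\ln a_j\le s_{j-1}/(d-1)$, so $s_j\le\frac d{d-1}s_{j-1}$. Also $s_0=O(\ln\ell)$. Let $n$ be largest with $s_0(\frac d{d-1})^n\le\frac12\ln N$. Then $a_j\le\sqrt N$ for $j\le n$, and

$$n=(1-o(1))\frac{\ln\ln N}{\ln\frac d{d-1}}.$$

Fix a deterministic rule. Its $j$-th *run* is the possibly empty sequence of likes after dislike $j-1$ and before dislike $j$ or termination. Call this run *long* if it has at least $a_j$ likes.

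Suppose run $j\le n$ is the first long one. The earlier run lengths take at most $a_1\cdots a_{j-1}$ joint values. Each value determines all earlier answers, and hence determines the first $a_j$ users of the long run. All these users like the item. By (P4), this event has probability at most

$$a_1\cdots a_{j-1}\,(4\ell^8)^d\,a_j^{1-d}\le\ell^{-2}.$$

If $D<n$ and none of the first $n$ runs is long, the rule receives at most $n\sqrt N$ likes. If $D\ge n$, it receives at most $|X|\le(\bar\nu+o(1))ND/n$ likes. Therefore

$$\mathbb E|Q|\le\Big(1+\frac{(\bar\nu+o(1))N}n\Big)\mathbb ED+n\sqrt N+\frac{nN}{\ell^2}.$$

The last two terms are $o(N/n)$. Every nonempty rule has $\mathbb ED\ge1/2$, so $\mathbb E|Q|\le(1+o(1))(\bar\nu N/n)\,\mathbb ED$. ∎

## D Proof of Main Results

*Proof of Theorem 5.1.* Part (i) follows from (1) and Lemmas 4.1 and 3.1(a).

For (ii), take $b=\lfloor2^d\rfloor$. If $C$ is large enough, Lemma C.2 applies. Choose $\bar\nu$ so that $\Phi(\bar\nu)\le(1+1/I)\Phi(\nu)$. An algorithm that never declines makes $|V|T$ recommendations to $V$ in expectation. Lemma 3.1(b) then gives

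$$\mathbb E\mathcal R(T)\ge(1-o(1))\,\lambda T/N .$$

Finally, $L\ln b=(1+o(1))\log_2b\cdot\ln N$, while $\log_2b\ge(1-O(2^{-d}))d$ and $I\ge(\nu2^d/2)^{1/3}$. Substituting in the definition of $\lambda$ and enlarging $C$ proves (ii). ∎

*Proof of Theorem 5.2.* For (i), fix $\eta\le\nu\delta/3$ and put

$$\rho=\frac{1-\delta}\nu+\frac{3\eta}{\nu^2}\le\frac1\nu .$$

Build a plan in phases, as in Lemma 4.1, using Cautious$(S,\eta)$ on the set $S$ of users with load below one. Stop when the total rate reaches $\rho$ or all loads equal one. In the second case the coverage is one.

In the first case, a user with load one has load at least $\nu\rho$. Every other user belongs to $S$ in all phases, so her load is at least

$$\nu\rho-\sum_j\rho_j\,\mathbb P_{\pi_j}(u\in X\setminus Q).$$

By Lemma 4.2, the coverage is at least $\nu\rho-3\eta\rho\ge1-\delta$. In both cases the cost is at most $\rho(n^*+1)$. Apply Lemma 3.1(a), let $N\to\infty$, and then let $\eta\to0$.

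For (ii), use Lemma C.3 with $b=2^d$. A $\delta$-selective algorithm makes at least $(1-\delta)NT$ recommendations in the first $NT$ steps. Lemma 3.1(b) with $V=[N]$ gives

$$\mathbb E\mathcal R(T)\ge(1-o(1))\frac\nu{\bar\nu}\,\sigma^*T .$$

This holds for each fixed $\bar\nu$. Letting $\bar\nu\downarrow\nu$ sufficiently slowly with $N$ completes the proof. ∎

## E Chernoff Bound

We use the following standard inequalities [14]. Let $Z$ be a sum of $n$ independent indicators, with mean $\bar Z$. For $\varepsilon,s\ge0$,

$$\mathbb P\big(Z\ge(1+\varepsilon)\bar Z\big)\le e^{-\varepsilon^2\bar Z/(2+\varepsilon)},\qquad\mathbb P\big(Z\le(1-\varepsilon)\bar Z\big)\le e^{-\varepsilon^2\bar Z/2},$$

and each of $\mathbb P(Z\ge\bar Z+s)$ and $\mathbb P(Z\le\bar Z-s)$ is at most $e^{-2s^2/n}$.
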